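\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\newcommand{\sfac}{\mathrm{sf}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Elementary Proof of Stationarity for Triplet-Based Plateau Search in Random Forest Ensemble-Size Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plateau search tunes the size of a Random Forest by comparing out-of-bag scores at three consecutive points of a geometric grid.
Dukhovny and Lange modeled the search as a birth--death chain and showed that it has a unique stationary distribution under each of two update rules.
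Their argument passes through delta-method expansions of the relative score gaps and an expansion of folded-normal probabilities.

This paper gives a self-contained proof in three short steps, with no expansions.
Both plateau tests pass whenever the three scores are near their common limit, so Chebyshev's inequality can be applied to the scores themselves.
One balance identity then yields existence and uniqueness together.
No covariance model, convergence rate, or normality is needed, beyond the positivity of the pass probabilities that the earlier proof also uses.
The same inequality bounds the stationary mean and standard deviation of the ensemble size by \(O(\varepsilon^{-2})\), where \(\varepsilon\) is the tolerance.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a Random Forest \citep{Breiman2001} trained on a fixed data set, and let \(S_T\) be its out-of-bag (OOB) score with \(T\) trees.
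Larger forests have more stable scores and cost more to build, so one would like to find the size at which the score levels off.
The plateau search of \citet{Porvatov2026} does this during hyperparameter optimization.
Each trial compares the score at a central size \(B\) with the scores at \(B/\sfac\) and \(B\cdot\sfac\), where \(\sfac>1\) is a scale factor.
The center then moves left, stays, or moves right, according to which relative differences exceed a tolerance \(\varepsilon\).

Since the scores are random, the center performs a random walk.
The main theorem of \citet{Dukhovny2026} states that, for every \(\varepsilon>0\), the birth--death chain modeling this walk has exactly one stationary distribution, both for the original update rule and for a symmetric modification.
Most of the work in their proof goes into showing that the tests pass with probability tending to one as the forest grows.
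Two propositions are used for this purpose.
One computes the variances of the relative gaps from a covariance model for nested forests.
The other bounds their means by a second-order expansion, and then expands a folded-normal probability in the ratio of mean to standard deviation.

The distribution of the gaps does not have to be studied at all.
Three numbers close to the same nonzero limit have small relative differences, however they depend on each other.
It is therefore enough to control one score at a time, and a single inequality replaces both propositions.

Two results are presented.
First, the theorem is reproved from scratch, for both rules and all tolerances, under weaker assumptions.
Second, as a by-product, the order \(\varepsilon^{-2}\) of the stationary center and spread, which was derived earlier by a local Gaussian approximation, is proved for the actual stationary mean and standard deviation.
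The first result does not depend on the second.

Section~\ref{sec:related_work} identifies the sources of the ideas used.
Section~\ref{sec:process} fixes the model, and Section~\ref{sec:markov} states the results.
The two proofs of the theorem are compared in Section~\ref{sec:discussion}.
Complete arguments appear in Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related_work}

\subsection{Convergence in the Number of Trees}
\citet{Breiman2001} used the law of large numbers to show that the error of a forest converges as trees are added.
\citet{Lopes2013,Lopes2019} studied the bias and the algorithmic variance of the error of a finite ensemble.
\citet{Porvatov2026} introduced the triplet rule and calculated the leading variance of the right gap, and \citet{Dukhovny2026} added the left gap.
These later works seek rates and constants.
The theorem below needs only the fact that the score converges.

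\subsection{Birth--Death Chains and Up-and-Down Designs}
The product form of a birth--death stationary distribution is classical \citep{Karlin1968}, as is its derivation by balancing the probability flow across a cut \citep[Ch.~1]{Kelly1979}.
Similar chains arise in up-and-down designs for dose finding \citep{Durham1995,Oron2008}.
There, monotonicity of the ratio of neighboring stationary masses is used to locate the mode.
That idea is borrowed for the lower bounds in Proposition~\ref{prop:moments}.

\subsection{Position of the Present Work}
The model and the theorem are due to \citet{Dukhovny2026}, whose proof appears to be the only earlier one.
Local balance and comparison with a geometric series occur in that proof and are retained here.
The change is to remove the analysis of the gaps, together with the appeals to general Markov chain theory.
The inequality that takes the place of this analysis is a quantitative case of the standard fact that continuous functions preserve convergence in probability.
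No novelty is claimed for these tools individually.

\section{Plateau Search as a Stochastic Process}
\label{sec:process}

\subsection{Scores and Plateau Tests}
The data and all other hyperparameters are held fixed, and every probability is conditional on them.
Let \(T_j=T_0\cdot\sfac^j\) with \(T_0>0\).
Tree counts are rounded to positive integers when a score is evaluated, and the scores have finite variance.
The left and right gaps at level \(j\) are
\begin{equation}
\label{eq:gaps}
d_{L,j}=\frac{|S_{T_j}-S_{T_{j-1}}|}{|S_{T_j}|},
\qquad
d_{R,j}=\frac{|S_{T_{j+1}}-S_{T_j}|}{|S_{T_j}|},
\end{equation}
with the value \(+\infty\) if \(S_{T_j}=0\).
A test \emph{passes} if its gap is at most \(\varepsilon\), and \emph{fails} otherwise.

With \(\mu_T=\E[S_T]\), the score model of \citet{Dukhovny2026} is
\begin{equation}
\label{eq:score_model}
\mu_T=S_\infty+cT^{-\gamma}+o(T^{-\gamma}),
\qquad
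\Var[S_T]\sim\frac{v}{T},
\end{equation}
where \(S_\infty\ne0\), \(c\neq0\), \(v>0\), and \(\gamma>1/2\).
They also assume a covariance law for nested forests and approximate normality of the signed gaps.
The theorem below uses only the following immediate consequence of \eqref{eq:score_model}:
\begin{equation}
\label{eq:convergence}
e_j:=\E\bigl[(S_{T_j}-S_\infty)^2\bigr]
=\Var[S_{T_j}]+(\mu_{T_j}-S_\infty)^2\longrightarrow0,
\qquad S_\infty\ne0 .
\end{equation}

\subsection{Plateau-Pass Probabilities}
\label{subsec:pass}
The chain is built from pass probabilities \(\alpha_{L,j},\alpha_{R,j}\in[0,1]\).
The earlier paper works both with the probabilities of the actual tests and with explicit formulas adopted in their place.
Both versions are covered here.
In each, \(K\) stands for \(L\) or \(R\).

\begin{itemize}
\item[(a)] \emph{Probabilities of the tests.}
Here \(\alpha_{K,j}=\Prob(d_{K,j}\le\varepsilon)\), either exactly or up to an error that vanishes as \(j\to\infty\).
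The error term accommodates the assumed Gaussian approximation of the signed gaps.

\item[(b)] \emph{Explicit folded-normal formulas.}
Here, by definition, \(\alpha_{K,j}=\Prob(|m_{K,j}+s_{K,j}Z|\le\varepsilon)\), where \(Z\) is standard normal, \(m_{K,j}\to0\), and
\begin{equation}
\label{eq:scales}
s_{L,j}^2=\frac{v(\sfac-1)}{S_\infty^2T_j},
\qquad
s_{R,j}^2=\frac{v(1-\sfac^{-1})}{S_\infty^2T_j}.
\end{equation}
The choice \(m_{K,j}=0\) is the \emph{centered model} of \citet{Dukhovny2026}.
\end{itemize}

The term \emph{folded-normal transition model} refers to either version when the \(\alpha_{K,j}\) are computed from nondegenerate normal laws.
Such a law gives positive mass to \([-\varepsilon,\varepsilon]\), so all pass probabilities are then positive.

\section{Markov Model and Stationary Distribution}
\label{sec:markov}

\subsection{Transition Probabilities}
Both rules move the center left when both tests pass.
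The original rule moves it right when the right test fails, and the modified rule does so only when both fail.
Following \citet{Dukhovny2026}, the two tests are treated as independent.
The chain on the levels \(j=0,1,\ldots\) thus moves to \(j-1\) and to \(j+1\) with respective probabilities
\begin{equation}
\label{eq:transitions}
p_j^-=
\begin{cases}
0,& j=0,\\
\alpha_{L,j}\alpha_{R,j},& j\ge1,
\end{cases}
\qquad
p_j^+=
\begin{cases}
1-\alpha_{R,j},&\text{original rule},\\
(1-\alpha_{L,j})(1-\alpha_{R,j}),&\text{modified rule},
\end{cases}
\end{equation}
and otherwise stays at \(j\).

\subsection{Existence and Uniqueness}

\begin{restatable}[Existence and uniqueness]{theorem}{mainresult}
\label{thm:main}
Assume \eqref{eq:convergence}, let \(\varepsilon>0\), and take the pass probabilities from version \textup{(a)} or \textup{(b)}.
Under either update rule, the chain \eqref{eq:transitions} has a stationary distribution.
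This distribution is unique whenever the pass probabilities are positive, and in particular in the folded-normal transition model.
\end{restatable}

Appendix~\ref{app:proofs} gives the argument in full.
Theorem~\ref{thm:main} contains the theorem of \citet{Dukhovny2026}.
Positivity is not an added hypothesis, since their uniqueness argument invokes the folded-normal model to make all neighboring transitions positive.
Here only the leftward transitions have to be positive, and only for uniqueness.

Some condition of this kind is unavoidable.
Suppose that \(\varepsilon<1/2\) and that \(S_{T_0},\ldots,S_{T_4}\) are the constants \(1,2,2,4,4\), which \eqref{eq:convergence} permits.
At levels \(1\) and \(3\), the left test always fails and the right test always passes.
With exact pass probabilities, both levels are absorbing, and each carries a stationary distribution.

\subsection{Stationary Mean and Spread}
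The inequality behind Theorem~\ref{thm:main} is explicit in \(\varepsilon\), and so it also controls the size of the stationary ensemble.

\begin{restatable}[Scaling with the tolerance]{proposition}{momentresult}
\label{prop:moments}
Take either the exact pass probabilities under \eqref{eq:score_model}, where \(\gamma\ge1/2\) suffices, or the centered model.
Under either rule, let \(\pi\) be a stationary distribution, and let \(B\) equal \(T_j\) with probability \(\pi_j\).
Then, for each fixed \(r>0\),
\[
\E[B^r]=O(\varepsilon^{-2r}),\qquad \varepsilon\downarrow0 .
\]
In particular, \(\E[B]=O(\varepsilon^{-2})\) and \(\Var[B]=O(\varepsilon^{-4})\).
In the centered model these orders are exact: \(\E[B]\asymp\varepsilon^{-2}\) and \(\Var[B]\asymp\varepsilon^{-4}\).
\end{restatable}

These orders agree with the ones that \citet{Dukhovny2026} obtained from a zero-drift equation and a local diffusion approximation.
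The proof in Appendix~\ref{app:proofs} works directly with the discrete chain.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists what each proof of the theorem requires.
The saving comes from bounding the scores before forming their ratios.
This also avoids a delicate point: a ratio can lack moments even when its numerator and denominator have them, as happens for nondegenerate jointly normal scores.
Delta-method formulas for the moments of the gaps therefore need further integrability assumptions, or must be read as approximations.
The present proof never takes the expectation of a gap.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Task & \citet{Dukhovny2026} & Present proof\\
\midrule
Variances of the gaps & delta method, nested covariances & not needed\\
Means of the gaps & second-order delta method & not needed\\
Pass probabilities tend to one & folded-normal expansion, \(\gamma>1/2\) & Chebyshev's inequality\\
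Local balance & induction on the stationary equations & flow across a cut\\
Normalization & ratio test & the same comparison\\
Uniqueness & theorem on irreducible chains & read off from local balance\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of existence and uniqueness.}
\label{tab:comparison}
\end{table}

The independence of the two tests is also inessential.
Inequality \eqref{eq:key} below bounds the probability that at least one test fails, and the rest of the proof uses only \(p_j^-\to1\).
The theorem therefore holds for the chain defined by the true joint law of the tests, with uniqueness whenever \(p_j^->0\) for all \(j\ge1\).

The method does not supply numerical constants for the stationary center and spread.
The finer calculations of \citet{Dukhovny2026} remain useful for approximating those constants.

\appendix
\section{Proofs}
\label{app:proofs}

\mainresult*
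\begin{proof}
\emph{Step 1: large forests move left.}
Put \(\delta=\varepsilon|S_\infty|/(2+\varepsilon)\).
If the three scores in \eqref{eq:gaps} lie within \(\delta\) of \(S_\infty\), then both gaps are at most \(2\delta/(|S_\infty|-\delta)=\varepsilon\).
By Chebyshev's inequality and \eqref{eq:convergence},
\begin{equation}
\label{eq:key}
\Prob(\text{some test fails at level }j)
\le\frac{e_{j-1}+e_j+e_{j+1}}{\delta^2}\longrightarrow0 .
\end{equation}
Thus \(\alpha_{L,j},\alpha_{R,j}\to1\) in version (a).
The same holds in version (b), because \(m_{K,j}+s_{K,j}Z\to0\).
Hence, under either rule, \(p_j^-\to1\) and \(p_j^+\le1-p_j^-\to0\).

\emph{Step 2: balance.}
Start the chain from a distribution \(\pi\).
In one step, the mass of \(\{0,\ldots,j\}\) changes by \(\pi_{j+1}p_{j+1}^--\pi_jp_j^+\).
These masses determine the distribution, so \(\pi\) is stationary if and only if
\begin{equation}
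\label{eq:balance}
\pi_{j+1}p_{j+1}^-=\pi_jp_j^+
\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Step 3: solution.}
Since \(p_0^-=0\) and \(p_j^-\to1\), there is a last level \(\ell\) with \(p_\ell^-=0\).
Set \(w_j=0\) for \(j<\ell\), \(w_\ell=1\), and \(w_{j+1}=w_jp_j^+/p_{j+1}^-\) for \(j\ge\ell\).
These weights satisfy \eqref{eq:balance}, and Step~1 gives \(w_{j+1}\le w_j/2\) for all large \(j\).
Their sum is therefore finite, and dividing by it gives a stationary distribution.
If the pass probabilities are positive, then \(\ell=0\), and \eqref{eq:balance} forces \(\pi_j=\pi_0w_j\) for every stationary \(\pi\).
The condition \(\sum_j\pi_j=1\) then determines \(\pi\).
\end{proof}

\momentresult*
\begin{proof}
\emph{Upper bounds.}
There is a constant \(C>0\) such that, for all \(j\ge1\) and \(0<\varepsilon\le1\),
\[
1-p_j^-\le(1-\alpha_{L,j})+(1-\alpha_{R,j})\le\frac{C}{\varepsilon^2T_j}.
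\]
For the exact probabilities this follows from \eqref{eq:key}, since \(e_j=O(1/T_j)\) and \(\delta\ge\varepsilon|S_\infty|/3\).
For the centered model it follows from \eqref{eq:scales} and Chebyshev's inequality \(1-\alpha_{K,j}\le s_{K,j}^2/\varepsilon^2\).

Let \(k\ge1\) be the smallest positive level with \(\varepsilon^2T_k\ge2C\), so that \(T_k=O(\varepsilon^{-2})\).
For \(i\ge0\) we have \(p_{k+i}^+\le1-p_{k+i}^-\le\sfac^{-i}/2\) and \(p_{k+i+1}^-\ge1/2\).
By \eqref{eq:balance}, \(\pi_{k+i+1}\le\sfac^{-i}\pi_{k+i}\), and so \(\pi_{k+i}\le\sfac^{-i(i-1)/2}\).
Therefore
\[
\E[B^r]\le T_k^r\Bigl(1+\sum_{i\ge1}\sfac^{\,ri-i(i-1)/2}\Bigr)=O(\varepsilon^{-2r}),
\]
because the series converges and does not involve \(\varepsilon\).

\emph{Lower bounds in the centered model.}
Each pass probability is now a fixed function of \(\varepsilon^2T_j\), continuous and strictly increasing from \(0\) to \(1\).
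By \eqref{eq:transitions} and \eqref{eq:balance},
\[
\pi_{j+1}/\pi_j=\rho(\varepsilon^2T_j),\qquad j\ge0,
\]
where \(\rho\) is a continuous function on \((0,\infty)\), independent of \(\varepsilon\), that decreases strictly from \(\infty\) to \(0\).
Define \(x\) by \(\rho(x)=1\), and put \(\theta=\max\{\rho(\sfac\cdot x),\,1/\rho(x/\sfac)\}<1\).

For small \(\varepsilon\), there is a level \(n\ge1\) with \(x\le\varepsilon^2T_n<\sfac\cdot x\).
Then \(\pi_{n\pm1}\le\pi_n\).
Moreover, \(\pi_{j+1}\le\theta\pi_j\) for \(j\ge n+1\), and \(\pi_j\le\theta\pi_{j+1}\) for \(j\le n-2\).
Summing over all levels gives \(1\le\pi_n\bigl(1+2/(1-\theta)\bigr)\).
Since also \(\pi_{n+1}\ge\rho(\sfac\cdot x)\,\pi_n\), both \(\pi_n\) and \(\pi_{n+1}\) exceed a positive constant independent of \(\varepsilon\).
Finally,
\[
\E[B]\ge\pi_nT_n,
\qquad
\Var[B]=\sum_{i<j}\pi_i\pi_j(T_j-T_i)^2\ge\pi_n\pi_{n+1}(\sfac-1)^2T_n^2,
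\]
and \(T_n\ge x\varepsilon^{-2}\) gives both lower bounds.
\end{proof}

\end{document}
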